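# Convergence of DEA Efficiency Measures at Almost Every Interior Unit, without Smoothness or a Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the input-oriented DEA efficiency score for an i.i.d. sample from a convex, freely disposable technology with $p$ inputs and $q$ outputs. Suppose that, given its outputs and input mix, a unit lies within distance $t$ of the frontier with probability at least of order $t$. We prove that at almost every interior unit the error is $O_P(n^{-2/(p+q+1)})$, and almost surely $O((\log\log n/n)^{2/(p+q+1)})$. The frontier need not be smooth, and the joint distribution of outputs and input mixes (the design) is arbitrary. If the design is carried by countably many $k$-dimensional $C^2$ manifolds, the exponent becomes $2/(k+2)$. Under a more precise condition on the inefficiencies, we obtain a law of the iterated logarithm with an explicit constant. When the design density and the inefficiency probabilities have local lower bounds, we also give the sharp rate at a prescribed unit in terms of the separate degrees of smoothness in inputs and outputs.

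## 1 Introduction

Since Farrell (1957), efficiency has been measured by the radial distance between a production unit and the frontier of the technology. Data Envelopment Analysis (DEA; see Charnes *et al.* (1978)) replaces the unknown technology by the convex, freely disposable hull of $n$ observed units. The resulting score is an estimator, and one wants to know how fast it converges.

With $p$ inputs and $q$ outputs, Kneip, Park and Simar (1996) obtained rates that depend on the smoothness of the frontier and are at best $n^{-1/(p+q)}$ when $p>1$. The journal version (1998) reaches $n^{-2/(p+q+1)}$ for smooth frontiers. Gijbels *et al.* (1999), Jeong and Park (2006) and Kneip, Simar and Wilson (2008) derived limit distributions at this rate, for twice differentiable, strictly curved frontiers and continuous positive densities.

In the theory of random polytopes, Schütt (1994) and Böröczky, Fodor and Hug (2010) dispense with smoothness. For a density that is continuous and positive near the boundary of a convex body, Lemma 4.1 of the latter paper gives the same rate at almost every boundary point. This is the closest earlier result to ours. Brunel (2017) allows any bounded density, but controls the mass missed by the hull rather than the error at a given point. For an arbitrary distribution, Hayakawa, Lyons and Oberhauser (2023) bound the probability that the hull misses a point in terms of its half-space depth, which then has to be evaluated.

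All the rates just quoted require a density, and production data need not have one. Outputs may be counts, inputs may be used in fixed proportions, and units may cluster exactly at the kinks of the frontier. In the last case the almost everywhere differentiability of convex functions does not help, because the units sit in the exceptional set.

We remove the smoothness of the frontier and all assumptions on the distribution of outputs and input mixes at the same time. Under i.i.d. sampling, convexity, free disposability and the usual condition that units occur near the frontier, the rate $n^{-2/(p+q+1)}$ holds at almost every interior unit. Here "almost every" refers to the distribution of the units themselves. The rate improves automatically when outputs and mixes lie on lower-dimensional $C^2$ manifolds. With one further condition on the inefficiencies, we find the exact almost sure size of the error. To our knowledge these results are new. A second, more elementary theorem sharpens the rates of Kneip, Park and Simar (1996) at a prescribed unit.

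The main new tool is a covering lemma that treats all scales at once. Its single-scale predecessors are the approximation theorem of Dudley (1974) and its area-sensitive version by Arya, da Fonseca and Mount (2023), from whom we take the idea of using the Mahler volume product.

Section 2 fixes the notation and Section 3 lists the assumptions. The theorems are stated and proved in Section 4, and Section 5 concludes.

## 2 Frontier Analysis and DEA Estimators

### 2.1 The Frontier Model

The technology is a closed convex set $\Psi\subset\mathbb R^p_+\times\mathbb R^q$ of input-output pairs. It is freely disposable, meaning that $\Psi+(\mathbb R^p_+\times\mathbb R^q_-)=\Psi$.[^1] The input efficiency of a unit $(x,y)$ with $x\ne0$ is

$$\theta(x,y)=\inf\{\theta\ge0\mid(\theta x,y)\in\Psi\}.\tag{2.1}$$

Inequalities between vectors are componentwise, a prime denotes transposition, and $\inf\emptyset=\infty$.

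Call $\omega(x)=x_1+\dots+x_p$ the *size* of the unit, $\eta=x/\omega(x)$ its *input mix*, and $w=(\eta,y)$ its *profile*. By dropping $\eta_p$ we regard profiles as points of $\mathbb R^m$, where

$$m=p+q-1.$$

The frontier is described by $g(w)=\theta(\eta,y)$, the least attainable size with profile $w$. Thus $\theta(x,y)=g(w)/\omega(x)$.

### 2.2 The DEA Approach

Given observations $Z_i=(X_i,Y_i)$, let

$$\widehat\Psi_n=\operatorname{conv}\{Z_1,\dots,Z_n\}+(\mathbb R^p_+\times\mathbb R^q_-).$$

Replacing $\Psi$ by $\widehat\Psi_n$ defines the variable-returns-to-scale DEA estimator $\hat\theta_n$ and the function $\hat g_n$. Then

$$\hat\theta_n(x,y)-\theta(x,y)=E_n(w)/\omega(x),\qquad E_n(w)=\hat g_n(w)-g(w).\tag{2.2}$$

The error $E_n(w)$ is nonnegative and nonincreasing in $n$.

We use the dual form of the problem. Let $\mathcal C$ be the set of $c=(v,u,u_0)\in\mathbb R^p_+\times\mathbb R^q_+\times\mathbb R$ with $\sum v_j=1$, and put

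$$H_c=\{(x,y)\in\mathbb R^p_+\times\mathbb R^q\mid v'x<u'y-u_0\},\qquad \ell_c(w)=\frac{u'y-u_0}{v'\eta}.\tag{2.3}$$

A unit with $x>0$ lies in $H_c$ if and only if $\omega(x)<\ell_c(w)$.

Let $\Phi\subset\mathbb R^p_+\times\mathbb R^q$ be nonempty, closed, convex and freely disposable. Let $z\in\mathbb R^p_+\times\mathbb R^q$ lie outside $\Phi$, and let $\pi$ be its nearest point in $\Phi$. The half-space $H(\Phi,z)=\{\bar z\mid(\bar z-\pi)'(z-\pi)>0\}$ contains $z$ and misses $\Phi$. Free disposability gives $z-\pi=(-v,u)$ with $v,u\ge0$. Raising the components of $v$ slightly and normalizing, we find $c\in\mathcal C$ with

$$z\in H_c\subset H(\Phi,z).\tag{2.4}$$

## 3 The Statistical Model

**Assumption B1.** *The $Z_i$ are i.i.d. copies of $(X,Y)$, whose law $P$ is concentrated on $\Psi$, and $X\neq0$ almost surely.*

Let $W$ be the profile of $(X,Y)$. Its law $\mu$ is called the *design*. For a regular conditional distribution, put

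$$F(t\mid w)=\Pr\{\omega(X)-g(W)<t\mid W=w\}.$$

This vanishes for $t\le0$.

**Assumption B2.** *For some $a>0$, $\ \liminf_{t\downarrow0}t^{-a}F(t\mid w)>0$ for $\mu$-almost every $w$.*

No uniformity in $w$ is required. Assumption A4 of Kneip, Park and Simar (1996), a conditional density bounded below near the frontier, implies B2 with $a=1$.[^2]

**Assumption B3.** *For some $k\in\{1,\dots,m\}$, the design is concentrated on a countable union of $k$-dimensional $C^2$ submanifolds of $\mathbb R^m$.*

**Every design satisfies B3 with $k=m$.** The assumption only serves to record a lower dimension when there is one.

A profile $(\eta,y)$ is *interior* if $\eta>0$ and $y<y^*$ for some $y^*$ in the convex hull of the support of $Y$. Interior profiles form an open set $\mathcal I\subset\mathbb R^m$ on which $g$ is finite. If $W$ has a density, then $\mu(\mathcal I)=1$. Some restriction of this kind is needed: if $q=2$ and $Y$ is uniform on a quarter of the unit circle, then $\hat\theta_n=\infty$ almost surely at any fixed unit whose output lies on that arc.

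The next assumption is used only for the exact constant.

**Assumption B4.** *The limit $\phi(w)=\lim_{t\downarrow0}t^{-a}F(t\mid w)$ exists in $(0,\infty)$ for $\mu$-almost every $w$, and $\sup_{t>0}t^{-a}F(t\mid w)$ is $\mu$-integrable.*

The constant involves two more functions, which exist without further assumptions. First, the Lebesgue decomposition gives a Lebesgue-null Borel set $N$ outside which $\mu$ has a density $f$. Second, by Lemma 1 below, at Lebesgue-almost every $w\in\mathcal I$ the function $g$ has a second-order Taylor expansion, and exactly one of the functions (2.3), denoted by $\ell_w$, is tangent to $g$ at $w$. Let $Q(w)$ be the Hessian of $g-\ell_w$ at $w$. It is positive semidefinite, and $\kappa(w)=\det Q(w)$ measures the curvature of the frontier.

For the result at a prescribed profile $w_0=(\eta_0,y_0)$ with $\eta_0>0$, we use two local conditions instead of B2–B4.

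**Assumption B5.** *There are $a,\epsilon_0>0$ and a neighbourhood $V$ of $w_0$ on which $\mu$ dominates $\epsilon_0$ times Lebesgue measure, and $F(t\mid w)\ge\epsilon_0t^a$ for $w\in V$ and $0<t\le\epsilon_0$.*

**Assumption B6.** *For some $\nu,\gamma\in[1,2]$ and $M_0<\infty$, and all small $h_1,h_2$,*

$$g(\eta_0+h_1,y_0)+g(\eta_0-h_1,y_0)-2g(w_0)\le M_0|h_1|^\nu,$$
$$g(\eta_0,y_0+h_2)+g(\eta_0,y_0-h_2)-2g(w_0)\le M_0|h_2|^\gamma.$$

Assumption B5 implies $w_0\in\mathcal I$. With $a=1$, it makes explicit the local lower bounds used to count observations in the 1996 proof. Since $g$ is locally Lipschitz on $\mathcal I$ (Lemma 1), B6 always holds with $\nu=\gamma=1$. The Hölder conditions A5 and A6 of the 1996 paper imply B6 with their exponents truncated to $[1,2]$.

## 4 The Convergence Theorems

### 4.1 Statements

**Theorem 1.** *Assume B1–B3. For $\mu$-almost every $w\in\mathcal I$, the following holds for all units $(x,y)$ with profile $w$.*

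*(1) We have*

$$\hat\theta_n(x,y)-\theta(x,y)=O_P\big(n^{-\frac2{k+2a}}\big),$$

*and almost surely the error is $O\big((\log\log n/n)^{2/(k+2a)}\big)$. In particular, when $a=1$ the error is $O_P(n^{-2/(p+q+1)})$ for every design.*

*(2) If B4 also holds, then almost surely*

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{\frac2{m+2a}}\big(\hat\theta_n(x,y)-\theta(x,y)\big)=\frac{L(w)}{\omega(x)},$$

*where $L(w)=0$ for $w\in N$, and otherwise*

$$L(w)=\left(\frac{\Gamma(a+1+m/2)}{(2\pi)^{m/2}\,\Gamma(a+1)}\cdot\frac{\sqrt{\kappa(w)}}{f(w)\phi(w)}\right)^{\frac2{m+2a}}.$$

*If $L(w)>0$, then $n^{2/(m+2a)}(\hat\theta_n-\theta)$ and its reciprocal are both $O_P(1)$. If $L(w)=0$, it is $o_P(1)$.*

Under B4, then, the classical order is exact at almost every interior unit where the design is absolutely continuous and the frontier is curved. At almost every other interior unit, convergence is strictly faster.

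The almost sure bound in (1) also holds, with probability one, at every *observed* unit with an interior profile. This follows from Fubini's theorem, because including a unit in the sample can only reduce its error.

**Theorem 2.** *Assume B1, B5 and B6, and let*

$$b=a+\frac q\gamma+\frac{p-1}\nu .$$

*At every unit with profile $w_0$, the error $\hat\theta_n-\theta$ is $O_P(n^{-1/b})$, and almost surely it is $O((\log\log n/n)^{1/b})$.*

For $a=1$ this implies all the rates of the 1996 theorem. When $p>1$, the best of those rates, $n^{-1/(p+q)}$, is obtained here with no smoothness at all, and it improves as soon as either $\gamma$ or $\nu$ exceeds 1. For $a=1$ and $\gamma=\nu=2$ we recover the known rate $n^{-2/(p+q+1)}$. Section 4.6 shows that the exponents in both theorems are sharp.

### 4.2 Reduction to half-spaces

Assumption B1 is in force from now on. We write $\operatorname{vol}$ for Lebesgue measure and $B(w,r)$ for a closed ball.

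**Lemma 1.** *Let $K\subset\mathcal I$ be compact.*

*(i) There are $\delta>0$ and a compact set $\mathcal C_K\subset\mathcal C$ containing every $c$ with $P(H_c)<\delta$ and $\max_K\ell_c\ge0$.*

*(ii) If $K$ is a ball, then $g+M|w|^2$ is convex on $K$ for some $M$.*

*(iii) If $g$ is differentiable at $w\in\mathcal I$, exactly one function $\ell_w$ of the form (2.3) has the value and gradient of $g$ at $w$. Moreover $\ell_w\le g$ on $\mathcal I$.*

**Proof:** (i) By compactness, it is enough to treat a small neighbourhood of one interior profile. There are points $z_j$ in the support of $P$, convex weights $\lambda_j$ and $\epsilon>0$ such that the output part of $\sum\lambda_jz_j$ is at least $y+2\epsilon\mathbf 1$ for every $(\eta,y)$ in this neighbourhood. Put $\delta=\min_jP(B(z_j,\epsilon))>0$.

If $P(H_c)<\delta$, each of these balls contains a point of $\Psi\setminus H_c$. The combination $(x^*,y^*)$ of these points with weights $\lambda_j$ lies outside $H_c$, is bounded independently of $c$, and satisfies $y^*\ge y+\epsilon\mathbf 1$. If also $\ell_c(\eta,y)\ge0$, then

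$$u'y^*-v'x^*\le u_0\le u'y.$$

Hence $\epsilon\sum u_j\le v'x^*$. This bounds $u$, and then $u_0$.

(ii) By (2.4), $g=\sup\{\ell_c\mid H_c\cap\Psi=\emptyset\}$ on $\mathcal I$. The zero function belongs to this family. By (i), on $K$ the supremum can therefore be restricted to a compact set of $c$, and it is attained. Since $v'\eta\ge\min_j\eta_j$, these $\ell_c$ have uniformly bounded Hessians on $K$. The claim follows.

(iii) A function attaining the supremum at $w$ is tangent to $g$ there. For uniqueness, rescale $c$ so that $v'\eta=1$. Then $u$ is the gradient in $y$, and $u_0=u'y-g(w)$. The derivative in a direction $e$ of the mix, where $\sum e_j=0$, is $-g(w)v'e$. If $g(w)>0$, these derivatives and $v'\eta=1$ determine $v$. If $g(w)=0$, then $w$ minimizes $g$, so $u=0$, $u_0=0$ and $\ell_c\equiv0$. ∎

By (ii), $g$ is locally Lipschitz on $\mathcal I$. By Alexandrov's theorem it has a second-order Taylor expansion Lebesgue-almost everywhere (Evans and Gariepy (1992), Section 6.4).

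For $w\in\mathcal I$ and $t>0$, define the depth

$$D(w,t)=\inf\{P(H_c)\mid\ell_c(w)>g(w)+t\}.$$

Conditioning on $W$ gives

$$P(H_c)\ge\int_{\mathcal I}F\big(\ell_c(\bar w)-g(\bar w)\mid\bar w\big)\,\mu(d\bar w),\tag{4.1}$$

with equality if every unit in $\Psi\cap H_c$ has an interior profile.

The link between random hulls and caps of small probability goes back to Bárány and Larman (1988). The next lemma adapts Proposition 10 of Hayakawa, Lyons and Oberhauser (2023) to free disposability.

**Lemma 2.** *With $D=D(w,t)$ and $d=p+q+1$,*

$$(1-D)^n\le\Pr\{E_n(w)>t\}\le e^{2d+1}(1+nD)^de^{-nD}.$$

**Proof:** If $\ell_c(w)>g(w)+t$ and $H_c$ contains no observation, then $H_c$ misses $\widehat\Psi_n$, so $E_n(w)>t$. This gives the lower bound.

Put $z=((g(w)+t)\eta,y)$ and $\rho_n=\Pr\{E_n(w)>t\}=\Pr\{z\notin\widehat\Psi_n\}$. Let $n>d$ and suppose $z\notin\widehat\Psi_n$. By Carathéodory's theorem, the point of $\widehat\Psi_n$ nearest to $z$ can be represented using at most $d$ observations. Deleting any other observation leaves this point unchanged. So at least $n-d$ indices $i$ have the following property: the hull $\Phi_i$ of the other $n-1$ observations misses $z$, and $Z_i\notin H(\Phi_i,z)$.

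By (2.4), $P(H(\Phi_i,z))\ge D$. Taking the expectation of the number of such indices gives

$$(n-d)\rho_n\le n(1-D)\rho_{n-1}.$$

For $D>0$ and $n\ge n_0=\lceil d/D\rceil$, iteration yields

$$\rho_n\le\binom nd\binom{n_0}d^{-1}(1-D)^{n-n_0}\le\Big(\frac{enD}d\Big)^de^{-nD+d+1}.$$

In the remaining cases $nD<d$, and the asserted bound exceeds 1. ∎

The next argument follows the classical treatment of sample extremes; see Kiefer (1972).

**Lemma 3.** *Fix $w\in\mathcal I$ and $b>0$. Let $\underline\Lambda$ and $\overline\Lambda$ be the lower and upper limits of $t^{-b}D(w,t)$ as $t\downarrow0$. Almost surely,*

$$\overline\Lambda^{\,-1/b}\le\limsup_n\,(n/\log\log n)^{1/b}E_n(w)\le\underline\Lambda^{-1/b}.$$

*Moreover, $n^{1/b}E_n(w)$ is $O_P(1)$ if $\underline\Lambda>0$, and $o_P(1)$ if $\underline\Lambda=\infty$. Its reciprocal is $O_P(1)$ if $\overline\Lambda<\infty$.*

**Proof:** The statements in probability follow from Lemma 2 with $t=sn^{-1/b}$, $s>0$.

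Take $0<\lambda<\underline\Lambda$ and $\epsilon>0$, and define $t_n$ by $n\lambda t_n^b=(1+\epsilon)\log\log n$. Lemma 2 gives $\Pr\{E_n>t_n\}=O((\log n)^{-1-\epsilon/2})$. This is summable along $n_j=\lceil(1+\epsilon)^j\rceil$. The Borel–Cantelli lemma and the monotonicity of $E_n$ give $\limsup E_n/t_n\le(1+\epsilon)^{1/b}$. Letting $\epsilon\downarrow0$ and $\lambda\uparrow\underline\Lambda$ proves the upper bound.

Now take $\lambda>\overline\Lambda$ and $\epsilon\in(0,1)$. Define $t_n$ by $n\lambda t_n^b=(1-\epsilon)\log\log n$, and let $n_j=j^{2j}$. For large $j$, choose $c_j$ with $\ell_{c_j}(w)>g(w)+t_{n_j}$ and $P(H_{c_j})<\lambda t_{n_j}^b$.

The events "no $Z_i$ with $n_{j-1}<i\le n_j$ lies in $H_{c_j}$" are independent. For large $j$ their probabilities are at least $\frac12(2j\log j)^{-(1-\epsilon)}$, so infinitely many of them occur. The probability that some $Z_i$ with $i\le n_{j-1}$ lies in $H_{c_j}$ is at most $j^{-2}\log\log n_j$, which is summable. Hence $E_{n_j}>t_{n_j}$ infinitely often, and the lower bound follows. ∎

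### 4.3 A covering lemma

For $A\subset\mathbb R^k$, write $A^r=A+B(0,r)$.

**Lemma 4.** *Let $A$ be a compact subset of a closed ball $U\subset\mathbb R^k$, and let $0<\epsilon\le1$. Let $\chi_j$ be finitely many differentiable functions on $U$ with $|\nabla\chi_j|\le R$ and*

$$\chi_j(\bar s)\ge\chi_j(s)+\nabla\chi_j(s)'(\bar s-s)+\tfrac12|\bar s-s|^2\qquad(s,\bar s\in U).\tag{4.2}$$

*Let $r_j\in(0,\epsilon]$ and $G=\max_j(\chi_j-r_j)$. Then there is a set $J$ of indices such that $\max_{j\in J}\chi_j\ge G$ on $A$ and*

$$\sum_{j\in J}r_j^{k/2}\le C_k(1+R)^{k/2}\operatorname{vol}\big(A^{\sqrt\epsilon}\big)^{1/2},$$

*where $C_k$ depends only on $k$.*

**Proof:** *Selection.* For each $s\in A$, fix an index $j(s)$ attaining the maximum that defines $G(s)$. Call $s$ uncovered if $\chi_j(s)<G(s)$ for all indices $j$ selected so far. While uncovered points remain, choose one with the largest $r_{j(s)}$ and select $j(s)$.

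Since $\chi_{j(s)}(s)>G(s)$, no index is selected twice. The process therefore stops, with $A$ covered. Relabel the selected indices $1,2,\dots$ in order of selection. Let $s_i$ be the chosen points, and put $\alpha_i=\nabla\chi_i(s_i)$. Then $r_1\ge r_2\ge\cdots$.

*Separation.* Put

$$\beta_{il}=G(s_l)-G(s_i)-\alpha_i'(s_l-s_i).$$

We have $G\ge\chi_i-r_i$, with equality at $s_i$, so (4.2) gives $\beta_{il}\ge\frac12|s_l-s_i|^2$. If $i<l$, then $G(s_l)>\chi_i(s_l)$, and this lower bound increases by $r_i$. Hence, for $i\ne l$,

$$\Delta_{il}:=(\alpha_l-\alpha_i)'(s_l-s_i)=\beta_{il}+\beta_{li}\ge\max(r_i,r_l)+|s_l-s_i|^2.\tag{4.3}$$

For $j,l\ne i$ we also have

$$(\alpha_j-\alpha_i)'(s_l-s_i)=\beta_{il}+\beta_{ji}-\beta_{jl}\le\Delta_{il}+\Delta_{ij}.\tag{4.4}$$

*Two disjoint families.* Let $K_i$ be the convex hull of $B(0,r_i^{-1/2})$ and the points $(\alpha_j-\alpha_i)/\Delta_{ij}$, $j\ne i$. Let $K_i^\circ=\{s\mid\alpha's\le1\text{ for all }\alpha\in K_i\}$ be its polar, and put

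$$S_i=s_i+\tfrac13K_i^\circ,\qquad T_i=\alpha_i+\tfrac{r_i}5K_i .$$

Suppose $s\in S_i\cap S_l$ with $i\neq l$. Then $(\alpha_l-\alpha_i)'(s-s_i)\le\Delta_{il}/3$, and the same holds with $i$ and $l$ interchanged. Adding gives $\Delta_{il}\le2\Delta_{il}/3$, which is impossible. So the $S_i$ are disjoint.

Next, for $l\ne i$,

$$\alpha'(s_l-s_i)\le2\Delta_{il}/r_i\qquad\text{for all }\alpha\in K_i.$$

On the ball this follows from $\sqrt{r_i}\,|s_l-s_i|\le\Delta_{il}$. At the points $(\alpha_j-\alpha_i)/\Delta_{ij}$, inequality (4.4) bounds the left side by $1+\Delta_{il}/\Delta_{ij}$, which is at most $2\Delta_{il}/r_i$ by (4.3). A point of $T_i\cap T_l$ would thus give, by the same addition as before, $\Delta_{il}\le4\Delta_{il}/5$. So the $T_i$ are disjoint too.

*Volumes.* We have $S_i\subset B(s_i,\sqrt{r_i})\subset A^{\sqrt\epsilon}$. By (4.3), also $T_i\subset B(0,2R+1)$.

Every convex body $K\subset\mathbb R^k$ with the origin in its interior satisfies Mahler's bound $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ge c_k>0$.[^3] Therefore $\operatorname{vol}(S_i)\operatorname{vol}(T_i)\ge c_k(r_i/15)^k$. By the Cauchy–Schwarz inequality,

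$$\sum_ir_i^{k/2}\le(15^k/c_k)^{1/2}\Big(\sum_i\operatorname{vol}S_i\Big)^{1/2}\Big(\sum_i\operatorname{vol}T_i\Big)^{1/2}.$$

Disjointness and the two inclusions complete the proof. ∎

### 4.4 Proof of Theorem 1

By (2.2) and Lemma 3, part (1) follows from Lemma 5 below and part (2) from Lemma 6.

**Lemma 5.** *Assume B1–B3 and let $b=a+k/2$. Then $\liminf_{t\downarrow0}t^{-b}D(w,t)>0$ for $\mu$-almost every $w\in\mathcal I$. When $k=m$, this lower limit is infinite for $\mu$-almost every $w\in\mathcal I\cap N$.*

**Proof:** Up to a $\mu$-null set, $\mathcal I$ is covered by countably many sets $\psi(U)$, where $U\subset\mathbb R^k$ is a closed ball and $\psi$ is a one-to-one $C^2$ map from a neighbourhood of $U$ into $\mathcal I$. When $k=m$ we take $\psi$ to be the identity. By B2, the Borel sets

$$\Omega_j=\{w\mid F(t\mid w)\ge t^a/j\text{ for all }0<t\le1/j\}$$

together carry $\mu$. It is thus enough to fix $\psi$, $U$ and $j$, and to work with the finite measure $\tilde\mu(A)=\mu(\psi(A)\cap\Omega_j)$ on $U$.

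Take $\delta$ and $\mathcal C_K$ from Lemma 1 for $K=\psi(U)$. There are $M$ and $R$ such that, for every $c\in\mathcal C_K$, the function $\ell_c(\psi(s))+M|s|^2$ satisfies (4.2) and has gradient bounded by $R$.

For $\lambda>0$, let

$$U_\lambda=\{s\in U\mid\liminf_{t\downarrow0}t^{-b}D(\psi(s),t)<\lambda\}.$$

This is a Borel set, since continuity of $g$ makes $D(\cdot,t)$ upper semicontinuous. Let $A\subset U_\lambda$ be compact, and take $0<\epsilon\le1/j$ with $\lambda\epsilon^b<\delta$.

For each $s\in A$ there are $t\le\epsilon$ and $c$ with $P(H_c)<\lambda t^b$ and $(\ell_c-g)(\psi(s))>t$. Such a $c$ belongs to $\mathcal C_K$, and the last inequality persists near $s$. By compactness, there are finitely many pairs $(c_i,t_i)$ with

$$P(H_{c_i})<\lambda t_i^b,\qquad\max_i(\ell_{c_i}\circ\psi-t_i)>g\circ\psi\ \text{ on }A.$$

Apply Lemma 4 with $r_i=t_i/2$ and $\chi_i(s)=\ell_{c_i}(\psi(s))-r_i+M|s|^2$. Its covering conclusion shows that $A$ is covered by the sets

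$$V_i=\{s\in U\mid(\ell_{c_i}-g)(\psi(s))>r_i\},\qquad i\in J.$$

By (4.1),

$$\tilde\mu(V_i)\,r_i^a/j\le P(H_{c_i})<\lambda(2r_i)^b,$$

so $\tilde\mu(V_i)\le j2^b\lambda r_i^{k/2}$. Summing over $J$ gives $\tilde\mu(A)\le C\lambda\operatorname{vol}(A^{\sqrt\epsilon})^{1/2}$, with $C$ independent of $A$, $\lambda$ and $\epsilon$.

Let $\epsilon\downarrow0$ and use the inner regularity of $\tilde\mu$. For every Borel set $S\subset U$ we obtain

$$\tilde\mu(S\cap U_\lambda)\le C\lambda\operatorname{vol}(S)^{1/2}.\tag{4.5}$$

Taking $S=U$ and $\lambda\downarrow0$ proves the first assertion. When $k=m$, taking $S=N\cap U$ and $\lambda\uparrow\infty$ proves the second. ∎

**Lemma 6.** *Assume B1 and B4, and let $b=a+m/2$. For $\mu$-almost every $w\in\mathcal I$, $\ t^{-b}D(w,t)\to L(w)^{-b}\in(0,\infty]$ as $t\downarrow0$.*

**Proof:** Lemma 5, with $k=m$, settles the case $w\in N$.

Let $\phi_j^-(w)$ and $\phi_j^+(w)$ be the infimum and supremum of $t^{-a}F(t\mid w)$ over $0<t\le1/j$. By B4, these functions are $\mu$-integrable and converge to $\phi$. By Alexandrov's theorem and the Lebesgue differentiation theorem for measures (Evans and Gariepy (1992), Chapter 1), $\mu$-almost every $w\in\mathcal I\setminus N$ has the following properties:

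- $g$ has a second-order expansion at $w$, and $0<f(w)\phi(w)<\infty$;
- for each function $\sigma$ among $1,\phi_j^-,\phi_j^+$ $(j\ge1)$,

$$\big|\sigma\mu-\sigma(w)f(w)\operatorname{vol}\big|\big(B(w,r)\big)=o(r^m),\tag{4.6}$$

where the bars denote total variation.

Fix such a $w$, and write $Q=Q(w)$ and

$$I(\zeta)=\int_{\mathbb R^m}\big(1+\zeta'h-\tfrac12h'Qh\big)_+^a\,dh .$$

If $Q$ is singular, then $I(\zeta)=\infty$. Indeed, the integrand is bounded below on a half-infinite cylinder whose direction $e$ satisfies $Qe=0$ and $\zeta'e\ge0$. Otherwise, completing the square gives

$$I(\zeta)\ge I(0)=\frac{(2\pi)^{m/2}\,\Gamma(a+1)}{\Gamma(a+1+m/2)\sqrt{\kappa(w)}}.$$

So we must show that $t^{-b}D(w,t)\to f(w)\phi(w)I(0)$.

*Lower limit.* Suppose that the lower limit $\underline\Lambda$ is finite, since otherwise there is nothing to prove in this step. Choose $t_i\downarrow0$ and $c_i$ with $\ell_{c_i}(w)>g(w)+t_i$ and $t_i^{-b}P(H_{c_i})\to\underline\Lambda$. Increasing $u_0$ shrinks $H_c$, so we may instead assume that $\ell_{c_i}(w)=g(w)+t_i$ and $\limsup t_i^{-b}P(H_{c_i})\le\underline\Lambda$. By Lemma 1(i), we may also assume that $c_i\to c$. Then $\ell_c(w)=g(w)$, and Fatou's lemma gives $P(H_c)=0$.

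If $\nabla\ell_c(w)\ne\nabla g(w)$, then $\ell_c>g$ on a truncated open cone with vertex $w$. This cone has positive $\mu$-measure by (4.6). Then (4.1) and B4 would give $P(H_c)>0$. Hence the gradients agree, and $\ell_c=\ell_w$ by Lemma 1(iii).

It follows that $\ell_{c_i}\to\ell_w$ in $C^2$ near $w$. With $\zeta_i=\nabla(\ell_{c_i}-g)(w)/\sqrt{t_i}$, we have, uniformly for bounded $h$,

$$t_i^{-1}(\ell_{c_i}-g)(w+\sqrt{t_i}\,h)=1+\zeta_i'h-\tfrac12h'Qh+o(1).$$

By (4.1) and (4.6), for all $T>0$ and all $j$,

$$\underline\Lambda\ge f(w)\phi_j^-(w)\,\limsup_i\int_{|h|\le T}\Big[\min\big(T,\,1+\zeta_i'h-\tfrac12h'Qh\big)\Big]_+^a\,dh .$$

If $|\zeta_i|\to\infty$ along a subsequence, the integral tends to $\frac12T^a\operatorname{vol}B(0,T)$ along it. For large $T$ and $j$ this contradicts $\underline\Lambda<\infty$. So a subsequence of $\zeta_i$ converges to some $\zeta$. Letting $T,j\to\infty$ gives

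$$\underline\Lambda\ge f(w)\phi(w)I(\zeta)\ge f(w)\phi(w)I(0).$$

*Upper limit.* We may assume that $Q$ is positive definite. Let $(v,u,u_0)\in\mathcal C$ represent $\ell_w$, and put $c_t=(v,\,u,\,u_0-(t+t^2)v'\eta)$. Then $\ell_{c_t}(w)>g(w)+t$ and, uniformly for bounded $h$,

$$t^{-1}(\ell_{c_t}-g)(w+\sqrt t\,h)\to1-\tfrac12h'Qh.\tag{4.7}$$

Choose $T$ so that this limit is negative on $|h|=T$. For small $t$, no unit of $\Psi\cap H_{c_t}$ has its profile on the boundary of $B(w,T\sqrt t)$. The set $\Psi\cap H_{c_t}\cap\{x\ne0\}$ is convex and contains $((g(w)+t)\eta,y)$. Its profiles therefore form a connected set containing $w$, and so they all lie in that ball. Consequently, for small $t$,

$$D(w,t)\le P(H_{c_t})\le\int_{B(w,T\sqrt t)}\phi_j^+\,(\ell_{c_t}-g)_+^a\,d\mu.\tag{4.8}$$

By (4.6) and (4.7), the right side is $t^b\{f(w)\phi_j^+(w)I(0)+o(1)\}$. Letting $j\to\infty$ completes the proof of the lemma and of Theorem 1. ∎

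### 4.5 Proof of Theorem 2

We use the reflection argument behind the regions of Macbeath (1952). Write

$$\delta_h\chi=\chi(w_0+h)+\chi(w_0-h)-2\chi(w_0),\qquad h=(h_1,h_2),$$

where $h_1$ is absent if $p=1$. Apply Lemma 1 to a small ball $K\subset V$ centred at $w_0$. The convexity of $\tilde g=g+M|w|^2$ gives

$$\delta_h\tilde g\le\tfrac12\delta_{(2h_1,0)}\tilde g+\tfrac12\delta_{(0,2h_2)}\tilde g .$$

Combine this with B6 and the uniform bound on the Hessians of the $\ell_c$. Since $\nu,\gamma\le2$, we obtain

$$\delta_h(g-\ell_c)\le C\big(|h_1|^\nu+|h_2|^\gamma\big)$$

for small $h$ and all $c\in\mathcal C_K$.

Let $t$ be small, and suppose that $\ell_c(w_0)>g(w_0)+t$ and $P(H_c)<\delta$. Then $c\in\mathcal C_K$. On the symmetric set where $|h_1|^\nu\le t/(2C)$ and $|h_2|^\gamma\le t/(2C)$, we have

$$(\ell_c-g)(w_0+h)+(\ell_c-g)(w_0-h)>t.$$

Thus $(\ell_c-g)(w_0+h)>t/2$ on at least half of this set, whose volume is a constant multiple of $t^{(p-1)/\nu+q/\gamma}$. By (4.1) and B5, $P(H_c)\ge C_1t^b$ with $C_1>0$.

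Hence $D(w_0,t)\ge\min(\delta,C_1t^b)$ for small $t$, and Lemma 3 applies. ∎

### 4.6 Sharpness

**The exponent in Theorem 2.** Fix $a>0$, $\nu,\gamma\in[1,2]$ and $w_0>0$. Let $\rho(s)=1+\gamma s+|s|^\gamma$ for $s\ge-1$, and $\rho(s)=\rho(-1)$ for $s<-1$. The function $\tau(y)=1+\sum_j\rho(y_j-y_{0j})$ is positive, convex and nondecreasing.

For small $\epsilon>0$, the function $\chi(x)=\omega(x)(1-\epsilon|\eta-\eta_0|^\nu)$, with $\chi(0)=0$, is concave and nondecreasing on $\mathbb R^p_+$. So $\Psi=\{(x,y)\mid\chi(x)\ge\tau(y)\}$ is a technology, with frontier

$$g(w)=\frac{\tau(y)}{1-\epsilon|\eta-\eta_0|^\nu}.$$

The function $\ell(w)=\tau(y_0)+\gamma\sum_j(y_j-y_{0j})$ is of the form (2.3). Near $w_0$, the difference $g-\ell$ lies between two positive multiples of $|\eta-\eta_0|^\nu+|y-y_0|^\gamma$.

Take $W$ uniform on a small ball around $w_0$, and $F(t\mid w)=t^a$ on $[0,1]$. Then B5 and B6 hold. The half-space corresponding to $\ell+2t$ shows that $D(w_0,t)=O(t^b)$, so by Lemma 3 the order $n^{-1/b}$ is exact. The case $\nu=\gamma=1$ also shows that "almost every" cannot be replaced by "every" in Theorem 1.

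**The exponent in Theorem 1(1).** Take the same technology with $\nu=\gamma=2$, and the same $F$. Then $g$ is smooth and $Q(w)$ is positive definite near $w_0$. Let $\mu$ put half its mass uniformly on a small $k$-dimensional disc centred at $w_0$, and half on one profile with strictly larger outputs.

Every point $w$ of the disc is interior. The derivation of (4.8) applies there and gives $D(w,t)=O(t^{a+k/2})$. Thus the exponent $2/(k+2a)$ cannot be increased for any $k$ and $a$.

**Other estimators.** A standard two-point argument shows that no estimator is uniformly faster. Suppose that B1–B3 hold and $D(w,t)=O(t^b)$. Choose $c$ with $v>0$, $\ell_c(w)>g(w)+n^{-1/b}$ and $P(H_c)=O(1/n)$.

Replace $\Psi$ by $\Psi\setminus H_c$, and move each observation in $H_c$ outward along its input ray to the boundary of $H_c$. The design is unchanged and $F$ can only increase, so the new model also satisfies B1–B3. Its frontier at $w$ is larger by more than $n^{-1/b}$. Yet the two samples coincide with probability $(1-P(H_c))^n$, which stays away from zero. In one of the two models, any estimator of $g(w)$ therefore errs by at least $n^{-1/b}/2$ with probability bounded away from zero.

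## 5 Conclusions

For i.i.d. data from a convex, freely disposable technology, the usual condition on the inefficiencies (B2 with $a=1$) is enough for DEA to attain the rate $n^{-2/(p+q+1)}$ at almost every interior unit. Neither smoothness of the frontier nor a design density is needed. When the design lies on $C^2$ manifolds, their dimension replaces $p+q-1$ in the rate, with no change to the estimator. Under B4, the almost sure size of the error is given by an explicit formula.

These results are pointwise, and their constants depend on the unit. At exceptional units convergence can be slower. Under the local condition B5, Theorem 2 gives the sharp rate there as a function of smoothness. We have treated only the input orientation, and for $k<p+q-1$ we have determined the sharp exponent but not the limiting constant.

[^1]: A technology in the nonnegative orthant is put in this form by declaring $(x,y)$ attainable whenever $(x,y_+)$ is, where $y_+$ is the componentwise positive part. This changes no efficiency score.

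[^2]: That paper measures size by the Euclidean norm of $x$. The two sizes differ by a factor between $1$ and $\sqrt p$ that depends only on the input mix.

[^3]: The product is invariant under linear maps. By John's ellipsoid theorem, we may assume that $K$ contains a unit ball and lies in the concentric ball of radius $k$. Since $0\in K$, it follows that $K\subset B(0,2k)$, and so $K^\circ\supset B(0,1/(2k))$.
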